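# Square-Root Laws for Signalling at Near Ties in Finite-Action POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a controller with finitely many actions can signal through a partially observable Markov decision process (POMDP) when it may exceed the optimal average cost by $\epsilon$.

First, take any POMDP with $m$ actions and bounded costs. Add to each action, at each time, an independent bounded random price with density at most $\phi$. We prove that the directed information rate is then almost surely at most $\pi\sqrt{m\phi\epsilon/3}$, and that the constant is sharp.

Second, for time-invariant POMDPs with finitely many hidden states and positive transition probabilities, we prove that the operational control-coding capacity is $\sqrt{2\Lambda\epsilon}+o(\sqrt\epsilon)$ in two settings. In one, the sensor is arbitrary and the actions carry publicly announced i.i.d. prices with a bounded, continuous, positive density. In the other, there are no prices, the sensor is Gaussian and nondegenerate, the switching surfaces are in general position, and the optimally controlled filter has a unique invariant law. The constant $\Lambda\ge0$ is given explicitly in terms of the classical optimal controller. With neither prices nor a continuous sensor, every exponent in $(0,1)$ can occur.

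## I. Introduction

A controller can encode a message into its actions, to be decoded by an observer of the plant output. The largest reliable rate at average cost $\kappa$ is the control-coding (CC) capacity $C_{FB}(\kappa)$. For POMDPs, Charalambous, Louka and Stavrou [1] characterize the associated directed information problem by a *meta* dynamic program (DP); see also [2], [3]. It uses the controller's posterior on the hidden state, together with the observer's posterior on that posterior. The second information state is infinite-dimensional even when there are two hidden states.

At zero rate, the problem becomes classical stochastic control, with optimal cost $\kappa_{\min}$ [1]. This leaves open what a small positive rate costs. Tractable characterizations exist for fully observed finite systems [4] and, in various cases, for linear-quadratic-Gaussian systems [2], [5], [6]. For memoryless channels, the low-rate regime is described by the capacity per unit cost [7]. These results do not cover a controller that runs a nonlinear filter.

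We answer the question by locating the information. With finitely many actions, the controller occasionally faces a *near tie*, where two actions are almost equally good. If ties within $\lambda$ have frequency of order $\lambda$, then randomizing at them yields a rate of order $\lambda$ at a cost of order $\lambda^2$. The main difficulty is the converse. Each decision affects the whole future, and a general code can exploit the observer's uncertainty about the filter.

Several ingredients have precedents. The closest is the quadratic cost of departing from the optimal solution of a random deterministic DP [8]. Near ties are used to hide data in perturbed quantization [9], and maximum-entropy policies are used for signalling in [10]. Our universal bound combines Gumbel perturbations [11] with integration over one random coefficient at a time, as in isolation arguments [12]. Its constant comes from the Fermi–Dirac integral familiar from [13]. Random action prices appear in [14], and conditions on the frequency of near ties in [15].

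### A. Main Contributions

- We prove a sharp square-root bound for every finite-action POMDP whose bounded costs are perturbed by independent bounded prices of bounded density. No ergodicity is assumed, and all prices may be known in advance (Theorem 2.2).
- For finite-state POMDPs with positive transitions, and with announced prices or a Gaussian sensor as specified in Assumptions 3.3, we prove
$$C_{FB}(\kappa_{\min}+\epsilon)=\sqrt{2\Lambda\epsilon}+o(\sqrt\epsilon),\qquad \Lambda=\sum_{a<b}\int\tau_{ab}(d\xi)\int_0^1\big(\partial_pJ_{ab}(\xi,p)\big)^2dp .$$
Here $\tau_{ab}$ is the intensity of ties between $a$ and $b$ under optimal control, and $J_{ab}$ is the information carried by one random choice between them (Theorem 3.6).
- Under the same assumptions, we show that the second information state of [1] is not needed to leading order.
- We verify the assumptions for Gaussian replacement problems in which no constant action is optimal (Corollary 3.7). We also show that the law can fail without them (Remark 3.8).

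Section II gives the model and the universal bound. Section III derives the exact law, and Section IV concludes.

## II. POMDPs, Signalling, and Excess Cost

### A. Notation

Logarithms are natural, $h_2$ is binary entropy, $\|\cdot\|$ is total variation distance, and $u^-=\max(-u,0)$. The action set $\mathbb A$ is ordered and has $m\ge2$ elements.

Directed information is $I(A^n\to Y^n)=\sum_tI(A^t;Y_t|Y^{t-1})$. For any joint law, the chain rule gives (cf. [16])
$$I(A^n\to Y^n)=\sum_tH(A_t|A^{t-1},Y^{t-1})-H(A^n|Y^n)=\sum_tI(A_t;Y_t^n|A^{t-1},Y^{t-1}).\tag{2.1}$$

Let $\omega(\eta)=\eta\log(e/\eta)$ on $[0,1]$ and $\omega(\eta)=1$ for $\eta>1$. This function is concave and nondecreasing. If $U$ takes at most $k$ values and two laws of $(U,V)$ are within distance $\eta$, then
$$|H(U|V)-H'(U|V)|\le(1+\log k)\,\omega(\eta).\tag{2.2}$$
Indeed, the laws share a component of mass $1-\eta$, with conditional entropy $H_0$ say. Both entropies lie between $(1-\eta)H_0$ and $(1-\eta)H_0+\eta\log k+h_2(\eta)$.

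### B. Signalling and Control in POMDPs

The state $X_t$ and observation $Y_t$ take values in Polish spaces. Given the past and $(X_t,A_t)$, the variables $X_{t+1}$ and $Y_t$ are independent, with laws $S_{t+1}(\cdot|X_t,A_t)$ and $Q_t(\cdot|X_t,A_t)$. The stage cost $\gamma_t(X_t,A_t)$ is bounded.

**Definition 2.1** (CC capacity [1]). A code of length $n$ has a uniform message $M$, actions $A_t=g_t(M,Y^{t-1})$, and a decoder that sees $Y^n$. The capacity $C_{FB}(\kappa)$ is the supremum of rates achievable with vanishing error probability and expected average cost at most $\kappa$.

The quantity $C_{FB,n}(\kappa)$ is the supremum of $I(A^n\to Y^n)$ over randomized strategies $P_t(a_t|a^{t-1},y^{t-1})$ obeying the same cost bound. The least expected average cost over $n$ steps is $\kappa_{n,\min}$.

Every code satisfies $I(M;Y^n)=I(A^n\to Y^n)$. By Fano's inequality, bounds on directed information therefore bound achievable rates.

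### C. A Universal Bound

Some condition on the costs is needed, since signalling is free when all actions are equally good. A random perturbation is enough.

**Theorem 2.2** (Universal square-root bound). Consider any POMDP of Section II-B, and replace $\gamma_t(x,a)$ by $\gamma_t(x,a)+\theta_{t,a}$. Suppose the prices $\theta_{t,a}$ are independent, lie in a fixed bounded interval, and have densities at most $\phi$. They are drawn once and are known when the strategy is designed.

**(1)** Almost surely, for all $\epsilon\ge0$,
$$\limsup_{n\to\infty}\frac1nC_{FB,n}(\kappa_{n,\min}+\epsilon)\le\pi\sqrt{\frac{m\phi\epsilon}{3}}.\tag{2.3}$$

**(2)** For every $m$ and $\phi$, there is an example in which the ratio of the two sides tends to one as $\epsilon\downarrow0$.

*Proof.* **(1)** Let $F(\theta)$ be the least expected total cost over $n$ steps. It is an infimum of affine functions of $\theta$ with coefficients $\mathbf P(A_t=a)$. Hence it is concave, with slopes in $[0,1]$ in each coordinate.

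Let $Z_{t,a}$ be independent centered standard Gumbel variables. Their variance is $\pi^2/6$. Any randomized strategy can be implemented as
$$A_t=\arg\max_a\{\log P_t(a|A^{t-1},Y^{t-1})+Z_{t,a}\}.$$
The maximum has conditional mean zero, so $\mathbf EZ_{t,A_t}=H(A_t|A^{t-1},Y^{t-1})$.

For fixed $Z$, this rule is a deterministic strategy. Its cost under the prices $\theta-\lambda Z$ is therefore at least $F(\theta-\lambda Z)$. Averaging over $Z$ and using (2.1) gives, for every $\lambda>0$,
$$\lambda\,C_{FB,n}(\kappa_{n,\min}+\epsilon)\le n\epsilon+\Gamma(\theta),\qquad \Gamma(\theta)=F(\theta)-\mathbf E_ZF(\theta-\lambda Z).$$

If $f$ is concave on $\mathbb R$ with slopes in $[0,1]$, then $f(v)-\mathbf Ef(v-\lambda Z_{t,a})\ge0$ and
$$\int\big[f(v)-\mathbf Ef(v-\lambda Z_{t,a})\big]dv\le\tfrac12\lambda^2\operatorname{Var}Z_{t,a}=\frac{\pi^2\lambda^2}{12}.$$
To see this, note that equality holds for $f(v)=\min(v-w,0)+\text{const}$. A general $f$ is an affine function plus a mixture of these, of total mass at most one.

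Now perturb the $nm$ coordinates one at a time, each time integrating over the price in that coordinate. This gives $\mathbf E\Gamma\le nm\phi\pi^2\lambda^2/12$.

The function $\Gamma$ has bounded differences. By McDiarmid's inequality [17] and the Borel–Cantelli lemma, almost surely $\limsup_n\Gamma/n\le m\phi\pi^2\lambda^2/12$ for all rational $\lambda>0$. Minimizing $\epsilon/\lambda+m\phi\pi^2\lambda/12$ proves (2.3).

**(2)** Take $Y_t=A_t$, $\gamma_t=0$, and prices uniform on $[0,1/\phi]$. The gap $g$ between the two lowest prices has density $m\phi(1-\phi g)^{m-1}$. Play the second cheapest action with probability $1/(1+e^{g/\lambda})$, and the cheapest otherwise. We have
$$\int_0^\infty h_2\Big(\frac1{1+e^u}\Big)du=\frac{\pi^2}6,\qquad\int_0^\infty\frac{u\,du}{1+e^u}=\frac{\pi^2}{12}.$$
By the law of large numbers, as $\lambda\downarrow0$ the long-run rate is asymptotic to $m\phi\pi^2\lambda/6$ and the excess cost to $m\phi\pi^2\lambda^2/12$. Eliminating $\lambda$ proves the claim. ∎

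## III. Exact Capacity near the Optimal Cost

We now determine the constant for a given POMDP, in four steps.

**Assumptions 3.1** (Mixing). The POMDP is time-invariant and $\mathbb X$ is finite. The initial probabilities and all entries of the transition matrices $S_a$ are at least $\underline s>0$.

The stage cost is $\gamma(X_t,A_t)+\Theta_t(A_t)$. The price vectors $\Theta_t$ are i.i.d., integrable, exogenous, and possibly zero. Each $\Theta_t$ is announced to the controller and the decoder just before $A_t$ is chosen.

The observation is now $O_t=(Y_t,\Theta_{t+1})$, and all information quantities are implicitly conditioned on $\Theta_1$. The letter $K$ denotes positive constants that depend only on the model and may change from line to line.

**Step #1:** We express the excess cost through the classical DP.

Let $\Xi_t$ be the law of $X_t$ given $(A^{t-1},Y^{t-1})$. It lies in $\mathbb B=\{\xi:\xi(x)\ge\underline s\ \forall x\}$. Given the message and the past, $Y_t$ has law $W(\cdot|\Xi_t,A_t)$, where $W(\cdot|\xi,a)=\sum_x\xi(x)Q(\cdot|x,a)$.

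The filter recursion is $\Xi_{t+1}=T(\Xi_t,A_t,Y_t)$. Here $T(\xi,a,y)=\eta S_a$, where $\eta$ is the Bayes posterior; we put $\eta=\xi$ if $y$ has zero likelihood. We use Hilbert's metric
$$d(\xi,\xi')=\max_{x,x'}\log\frac{\xi(x)\xi'(x')}{\xi'(x)\xi(x')}.$$
The following facts are standard [18], [19].

**Theorem 3.2** (Classical DP). Suppose Assumptions 3.1 hold.

**(1)** For some $\rho\in(0,1)$, every map $T(\cdot,a,y)$ contracts $d$ by the factor $\rho$. Under a fixed strategy, the trajectory laws started from $\xi$ and $\xi'$ have density ratio within $e^{\pm d(\xi,\xi')}$.

**(2)** There are a constant $\kappa_{\min}$ and concave Lipschitz functions $h,L_a$ on $\mathbb B$ such that
$$L_a(\xi)=\sum_x\xi(x)\gamma(x,a)+\int h(T(\xi,a,y))\,W(dy|\xi,a),$$
$$\kappa_{\min}+h(\xi)=\mathbf E\min_a\{L_a(\xi)+\Theta(a)\}.$$

**(3)** Define the *regret*
$$\Delta(\xi,\theta,a)=L_a(\xi)+\theta(a)-\min_b\{L_b(\xi)+\theta(b)\},$$
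and put $\Delta_t=\Delta(\Xi_t,\Theta_t,A_t)$. Every strategy has expected total cost
$$n\kappa_{\min}+\sum_{t\le n}\mathbf E\Delta_t+O(1).\tag{3.1}$$

*Proof.* **(1)** Bayes' rule does not increase $d$, and a positive matrix contracts it by Birkhoff's theorem [18]. Trajectory laws are linear in the initial law.

**(2)** The discounted value function is concave on the simplex. Every point of $\mathbb B$ dominates $\underline s$ times any probability vector. Hence the oscillation of the value function on $\mathbb B$ is at most $1-\underline s$ times its oscillation on the simplex. The Bellman equation then bounds the latter by $\operatorname{osc}(\gamma)/\underline s$.

Concave functions of bounded oscillation on the simplex are uniformly Lipschitz on $\mathbb B$. The Arzelà–Ascoli theorem gives a vanishing-discount limit $h$. The formula for $L_a$ defines a bounded concave function on the whole simplex, so $L_a$ is also Lipschitz on $\mathbb B$.

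**(3)** The expected cost at time $t$ is $\kappa_{\min}+\mathbf E[\Delta_t+h(\Xi_t)-h(\Xi_{t+1})]$. Sum over $t$. ∎

Fix such a solution. Let $a^*(\xi,\theta)$ be the first action of zero regret. Let the *margin* $G(\xi,\theta)$ be the second smallest regret. For $a<b$, let $E_{ab}$ be the event that $a$ and $b$ are the two best actions, with ties broken by order, and put
$$D_{ab}=L_b(\xi)+\theta(b)-L_a(\xi)-\theta(a).$$
A subscript $t$ means evaluation at $(\Xi_t,\Theta_t)$. A *deviation* is a step with $A_t\ne a^*(\Xi_t,\Theta_t)$.

**Assumptions 3.3** (Source of near ties). One of the following holds.

**(P)** The components of $\Theta_t$ are independent, with a common density $\varphi$ that is bounded, continuous and positive on $\mathbb R$. The sensor and the cost are arbitrary.

**(G)** There are no prices, $|\mathbb X|\ge2$, and $Q(\cdot|x,a)$ is Gaussian with mean vector $z(x,a)$ and identity covariance. Moreover:

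- (i) For each $a$, the means $z(x,a)$ are affinely independent. Also $z(x,a)\ne z(x',b)$ whenever $x\ne x'$, and no two actions have the same pair $(S_a,z(\cdot,a))$.
- (ii) For each action $c$ and each $\eta$ in the closed simplex, the gradients along the simplex of the functions $\eta\mapsto L_a(\eta S_c)$, over the actions $a$ optimal at $\eta S_c$, are affinely independent.
- (iii) The filter driven by $a^*$ has at most one invariant law.

Case (P) includes Gaussian prices of arbitrarily small variance. In case (G), the next proof shows that the $L_a$ are smooth. Condition (iii) holds for almost every $\gamma$ (Remark 3.8).

**Step #2:** We show that all nearly optimal strategies meet near ties with the same intensity.

**Theorem 3.4** (Intensity of near ties). Suppose Assumptions 3.1 and 3.3 hold.

**(1)** Given the message and the history up to $A_t$, the event $G_{t+1}\le\delta$ has probability at most $K\delta$. The probability that three actions have regret at most $\delta$ at time $t+1$ is $o(\delta)$, uniformly.

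**(2)** The filter driven by $a^*$ has a unique invariant law $\mu$.

**(3)** There are finite measures $\tau_{ab}$ on $\mathbb B$ with the following property. Let $f(\xi,u)$ be bounded, zero for large $|u|$, and continuous except at finitely many values of $u$. Then
$$\frac1{n\lambda}\sum_{t=2}^n\mathbf E\big[f(\Xi_t,D_{ab,t}/\lambda);E_{ab,t}\big]\longrightarrow\iint f(\xi,u)\,du\,\tau_{ab}(d\xi)\tag{3.2}$$
along any sequence of strategies and parameters with $\lambda\to0$, $n\to\infty$ and $n^{-1}\sum_t\mathbf E\Delta_t\to0$.

*Proof.* Let $P(d\xi'|\xi,c)$ be the filter's transition kernel. It is weakly continuous by Theorem 3.2(1). Together with (1), we first prove a one-step limit. For continuous, compactly supported $f$,
$$\lambda^{-1}\mathbf E\big[f(\Xi_2,D_{ab,2}/\lambda);E_{ab,2}\,\big|\,\Xi_1=\xi,A_1=c\big]\to\iint f\,du\,\tau_{ab}(d\xi'|\xi,c)\tag{3.3}$$
uniformly in $(\xi,c)$, where the kernel on the right is finite and weakly continuous.

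*Case (P).* Given $\Xi_2=\xi'$, the density of $D_{ab}$ on the event $E_{ab}$ is
$$w_{ab}(\xi',u)=\int\varphi(v-L_a)\,\varphi(v+u-L_b)\prod_{e\ne a,b}\mathbf P\big(L_e+\Theta(e)>\max(v,v+u)\big)\,dv,$$
with each $L$ evaluated at $\xi'$. This function is bounded, positive and jointly continuous. We obtain the first bound in (1), and (3.3) with
$$\tau_{ab}(d\xi'|\xi,c)=w_{ab}(\xi',0)P(d\xi'|\xi,c).$$
A triple near tie confines two independent prices to intervals of length $2\delta$, so it has probability $O(\delta^2)$.

*Case (G).* The log-odds of the posterior $\eta$ equal those of $\xi$ plus an affine function of $Y$. By (i), they follow a mixture of nondegenerate Gaussian laws. Consequently $L_a$ is smooth on the open simplex. Also, $\eta$ has a density $f_c(\eta|\xi)$ that is positive on the open simplex and remains jointly continuous when extended by zero.

Near each $\eta$, condition (ii) lets us use the differences between the optimal $L_a(\eta S_c)$ as some of the local coordinates. Finitely many such charts cover the closed simplex. In each chart, a near tie confines one coordinate to an interval of length $O(\delta)$, and a triple near tie confines two. This proves (1).

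In each chart, substitute $D_{ab}=\lambda u$ and use uniform continuity of $f_c$. This proves (3.3), where $\tau_{ab}(\cdot|\xi,c)$ is the image under $\eta\mapsto\eta S_c$ of
$$\frac{f_c(\eta|\xi)}{|\nabla_\eta(L_b-L_a)(\eta S_c)|}\,\sigma(d\eta).\tag{3.4}$$
Here $\sigma$ is surface measure on the set where $a$ and $b$ are both optimal. For two hidden states it is counting measure.

*Uniqueness of $\mu$.* In case (G) this is assumed. In case (P), run two copies of $a^*$, each with its own filter, on the observations generated by the first. After $j$ consecutive agreements, the filters are within $K\rho^j$. Fresh prices then cause a disagreement with probability at most $\min(K\rho^j,1-c_0)$. Here $c_0>0$ is the probability that one fixed action is so cheap that it is best at every belief. Hence
$$\mathbf P(\text{the copies never disagree})\ge c_1:=\prod_{j\ge0}\max(1-K\rho^j,c_0)>0.\tag{3.5}$$
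On this event the filters merge, and the observation laws of the two copies are equivalent by Theorem 3.2(1). Start the copies at typical points of two ergodic invariant laws. Some observation sequence in this event is typical for both, so the two laws coincide.

*Existence of $\mu$, and (3.2).* A deviation has $\Delta_t\ge G_t$. For every $\delta>0$, therefore,
$$\frac1n\sum_t\mathbf P(\text{deviation at }t)\le\frac1n+K\delta+\frac1{n\delta}\sum_t\mathbf E\Delta_t.\tag{3.6}$$
So the left side tends to zero along the sequences in (3).

Let $\mu'$ be a weak limit of the time-averaged laws of $\Xi_t$. By (1), $\mu'\otimes\mathbf P_\Theta$ gives no mass to $\{G=0\}$, and $a^*$ is continuous elsewhere. The averaged laws of $(\Xi_t,A_t)$ thus converge, along the subsequence, to the law $\nu$ of $(\Xi,a^*(\Xi,\Theta))$ under $\mu'\otimes\mathbf P_\Theta$. Weak continuity of $P$ makes $\mu'$ invariant. This proves existence, and shows that $\mu'=\mu$.

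Averaging (3.3) gives (3.2) for continuous $f$, with $\tau_{ab}=\int\tau_{ab}(\cdot|\xi,c)\,d\nu$. Finally, (3.2) applied to bump functions shows that small neighborhoods of finitely many values of $u$ contribute arbitrarily little. ∎

**Step #3:** We study the channel created by a single decision.

Let $V_{\xi,a}$ be the law of $(O_1,O_2,\ldots)$ when $\Xi_1=\xi$, $A_1=a$, and $a^*$ is used afterwards. Let $V^n_{\xi,a}$ be its marginal on $O^n$. For a law $\alpha$ on $\mathbb A$, let $J(\xi,\alpha)$ and $J^n(\xi,\alpha)$ be the mutual informations of the channels $a\mapsto V_{\xi,a}$ and $a\mapsto V^n_{\xi,a}$.

Write $J_{ab}(\xi,p)$ when $\alpha$ gives mass $p$ to $b$ and $1-p$ to $a$. If $a,b$ are the two best actions and $D_{ab}=\lambda u$, this choice has expected regret $\lambda(pu+u^-)$. Let
$$p_{ab}(\xi,u)\in\arg\max_{0\le p\le1}\{J_{ab}(\xi,p)-pu\}.\tag{3.7}$$
Denote by $j_{ab}(\xi,u)$ and $r_{ab}(\xi,u)$ the values of $J_{ab}$ and of $pu+u^-$ at this maximizer.

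**Theorem 3.5** (The single-decision channel). Suppose Assumptions 3.1 and 3.3 hold.

**(1)** We have $|J(\xi,\alpha)-J(\xi',\alpha)|\le K\omega(Kd(\xi,\xi'))$, and $J^n\to J$ uniformly.

**(2)** Let $\mathcal D$ be the set of $o^n$ on which the controllers defining $V_{\xi,a}$ and $V_{\xi,b}$ disagree at some step in $(\ell^2,n]$. Then
$$\int_{\mathcal D}\sqrt{dV^n_{\xi,a}\,dV^n_{\xi,b}}\le Ke^{-\ell/K}.\tag{3.8}$$
Thus two continuations either merge or become distinguishable.

**(3)** The functions $j_{ab},r_{ab}$ are continuous for $u\ne0$, satisfy $j_{ab}\ge r_{ab}\ge0$, and
$$\int j_{ab}(\xi,u)\,du=2\int r_{ab}(\xi,u)\,du=\int_0^1(\partial_pJ_{ab})^2dp\le\frac{\pi^2}3.\tag{3.9}$$

*Proof.* **(1)** Consider the controllers starting from $(\xi,a)$ and $(\xi',a)$. A first disagreement at step $t$ requires $G_t\le K\rho^td(\xi,\xi')$. By Theorem 3.4(1),
$$V_{\xi,a}(\text{first disagreement at }t)\le K\rho^td(\xi,\xi').\tag{3.10}$$
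Change first the controller and then the initial law. Summing (3.10) and using Theorem 3.2(1) gives $\|V_{\xi,a}-V_{\xi',a}\|\le Kd(\xi,\xi')$. Now apply (2.2). The functions $J^n$ and $J$ are continuous on a compact set and $J^n\uparrow J$, so Dini's theorem gives uniform convergence.

**(2)** Define a killed Markov chain on quadruples $(\xi,a,\xi',b)$. It draws an observation from the subprobability measure
$$\sqrt{W(dy|\xi,a)\,W(dy|\xi',b)}\;\mathbf P_\Theta(d\theta),$$
updates each filter with its own action, and selects both new actions by $a^*$. The integral in (3.8) is at most the probability that this chain sees a disagreement after step $\ell^2$.

We claim that, from any state with $a\ne b$, the chain sees two further disagreements with probability at most some $\beta<1$.

In case (P), the Cauchy–Schwarz inequality and (3.5) give $\beta=\sqrt{1-c_1}$.

In case (G), the chain must survive two steps. Bound the survival probability by maximizing over the second pair of actions. This bound is continuous in $(\xi,\xi')$. Gaussian mixtures determine their mixing laws, so by (i), certain survival of one step forces equal beliefs and equal means. Certain survival of two steps then forces $\eta S_a=\eta S_b$ for almost every $\eta$, and hence $S_a=S_b$. This contradicts (i), and compactness gives $\beta<1$.

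Now split the first $\ell^2$ steps into $\ell$ intervals of length $\ell$. The probability that each contains a disagreement is at most $\beta^{\lfloor(\ell-1)/2\rfloor}$. By (3.10) and Cauchy–Schwarz, the probability that a given interval contains none, but one occurs later, is at most $K\rho^{\ell/2}$. Summing proves (3.8).

**(3)** The function $J_{ab}(\xi,\cdot)$ vanishes at $0$ and $1$, and is either strictly concave or identically zero. For $u\neq0$ the maximizer is therefore unique, and hence continuous.

Write $J'=\partial_pJ_{ab}$. For $u>0$,
$$j_{ab}=\int_0^1J'\,\mathbf 1\{J'>u\}\,dp,\qquad r_{ab}=u\int_0^1\mathbf 1\{J'>u\}\,dp.$$
For $u<0$ the same formulas hold with $-J'$ and $-u$. This shows $j_{ab}\ge r_{ab}\ge0$, and integration gives the equalities in (3.9). Since $J_{ab}\le h_2$, we have $j_{ab}-r_{ab}\le\log(1+e^{-|u|})$, whose integral is $\pi^2/6$. ∎

**Step #4:** We show that, to leading order, the POMDP acts as a sequence of separate uses of this channel.

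**Theorem 3.6** (Exact square-root law). Suppose Assumptions 3.1 and 3.3 hold, and put
$$\Lambda=\sum_{a<b}\int_{\mathbb B}\tau_{ab}(d\xi)\int_0^1\big(\partial_pJ_{ab}(\xi,p)\big)^2dp<\infty.$$
As $\epsilon\downarrow0$, the operational capacity satisfies
$$C_{FB}(\kappa_{\min}+\epsilon)=\sqrt{2\Lambda\epsilon}+o(\sqrt\epsilon).\tag{3.11}$$
The leading term is attained by random codes generated, block by block, from stationary strategies that depend only on $(\Xi_t,\Theta_t)$.

*Proof.* **Converse.** Fix $c>0$ and set
$$\lambda=c\sqrt\epsilon,\qquad\delta=\epsilon^{1/3},\qquad\ell=\lceil\log^2(1/\epsilon)\rceil,\qquad N=\ell^4.$$
Call a quantity *negligible* if it is $O(\epsilon^k)$ for every $k$. All estimates below are uniform over codes of length $n\ge\epsilon^{-2}$ and cost at most $\kappa_{\min}+\epsilon$. By (3.1) and (3.6), such a code has average regret at most $(1+o(1))\epsilon$ and average deviation probability at most $K\sqrt\epsilon$.

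*(a) Blocks and side information.* After an initial segment of length in $[N,2N)$, cut time into blocks of length $N$. Let $e_k$ be the probability of a deviation in the last $2\ell^2$ steps of block $k$. By averaging over the initial length, we may choose it so that the mean of $e_k$ is at most $K\ell^2\sqrt\epsilon$.

Give the decoder the last $\ell$ actions of the initial segment, and the last $\ell$ actions $\Sigma_k$ of each block. Let $\mathcal P_k$ be everything it knows when block $k$ begins, and let $O_{[k]}$ be the observations in that block. Each step outside the blocks carries at most $K$ nats. Hence
$$I(M;O^n)\le KN+\sum_k\big[I(M;O_{[k]}|\mathcal P_k)+H(\Sigma_k|\mathcal P_k,O_{[k]})\big].\tag{3.12}$$

Let $\bar\Xi_t$ be the filter started from a fixed belief $\ell$ steps before block $k$. Its value at the start of the block is $\mathcal P_k$-measurable. Throughout the block, $d(\bar\Xi_t,\Xi_t)\le K\rho^\ell$. Bars will denote evaluation at $\bar\Xi_t$.

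Let $\mathcal I(\mathbf P)$ be the directed information within the block, conditioned on $\mathcal P_k$, under a law $\mathbf P$. Given $\mathcal P_k$ and the block history up to $A_t$, the information between $M$ and $O_t$ is at most
$$\mathbf E\,D\big(W(\cdot|\Xi_t,A_t)\,\big\|\,W(\cdot|\bar\Xi_t,A_t)\big)\le K\rho^\ell.$$
So $I(M;O_{[k]}|\mathcal P_k)$ exceeds $\mathcal I(\mathbf P)$ by a negligible amount.

*(b) Reduction to one decision per block.* Define a law $\tilde{\mathbf P}$ as follows. Keep the message and the past, and redraw the block's initial state from $\bar\Xi$. Let $t_*$ be the first step of the block with $\bar G_t\le\delta$, if there is one. Play $a^*(\bar\Xi_t,\Theta_t)$ at every other step. At $t_*$, play the code's action if the code has agreed with this rule so far in the block, and follow the rule otherwise.

Let $\mathcal B_k$ be the event that the block contains any of the following:

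- two steps with $G_t\le2\delta$;
- a step with $G_t\le K\rho^\ell$, for a suitably large $K$;
- a step with $\Delta_t\ge\delta/2$.

Outside $\mathcal B_k$, the two filters recommend the same actions. Any deviation has $\bar G_t\le\delta$, and at most one step has $\bar G_t\le\delta$. The code is therefore never overridden outside $\mathcal B_k$. Theorems 3.2(1) and 3.4(1) give
$$\eta_k:=\|\mathbf P-\tilde{\mathbf P}\|\le KN^2\delta^2+\frac2\delta\sum_{t\in\text{block }k}\mathbf E\Delta_t+KN\rho^\ell.$$
The mean of $\eta_k$ is at most $KN^2\epsilon^{2/3}$. By (2.1) and (2.2),
$$\mathcal I(\mathbf P)\le\mathcal I(\tilde{\mathbf P})+KN\omega(\eta_k).$$

*(c) Information in that decision.* Define
$$\psi_\lambda(\xi,\theta)=\max_\alpha\Big\{J(\xi,\alpha)-\frac1\lambda\sum_a\alpha(a)\Delta(\xi,\theta,a)\Big\}\in[0,\log m].$$
Under $\tilde{\mathbf P}$, only step $t_*$ contributes to the last expression in (2.1). Given the history and $A_{t_*}=a$, the remaining observations follow $V_{\bar\Xi_{t_*},a}$. Therefore
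$$\mathcal I(\tilde{\mathbf P})\le\tilde{\mathbf E}\big[\psi_\lambda(\bar\Xi_{t_*},\Theta_{t_*})+\bar\Delta_{t_*}/\lambda;\ t_*\text{ exists}\big].$$

Changing the measure to $\mathbf P$ in the first term costs at most $\eta_k\log m$. The second term is nonzero only if the code has not been overridden up to and including $t_*$. Changing the measure there costs a factor of at most $e^{K\rho^\ell}$. Removing the bars costs a negligible amount, by Theorems 3.2(2) and 3.5(1). Thus, up to a negligible term,
$$I(M;O_{[k]}|\mathcal P_k)\le\sum_{t\in\text{block }k}\mathbf E\Big[\psi_\lambda(\Xi_t,\Theta_t)+(1+o(1))\frac{\Delta_t}\lambda\Big]+KN\omega(\eta_k).\tag{3.13}$$

*(d) Cost of the side information.* Under $\tilde{\mathbf P}$, the decoder can compute $t_*$. If $t_*$ precedes the last $2\ell^2$ steps, it estimates $A_{t_*}$ by maximum likelihood. Otherwise it assumes there was no deviation. It then reconstructs $\Sigma_k$.

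Where $b$ is preferred to the true action $a$, the likelihood of $a$ is at most the geometric mean of the two likelihoods. By (3.8), an early $t_*$ therefore leads to a wrong $\Sigma_k$ with negligible probability. Under $\mathbf P$, the error probability is at most $e_k+2\eta_k$ plus a negligible term.

By Fano's inequality and concavity of $\omega$, the mean of $H(\Sigma_k|\mathcal P_k,O_{[k]})$ is at most
$$K\ell\,\omega(K\ell^2\sqrt\epsilon)=o(N\sqrt\epsilon).$$
The mean of $\omega(\eta_k)$ is $o(\sqrt\epsilon)$. Combining (3.12) and (3.13),
$$\frac1nI(M;O^n)\le\frac1n\sum_{t=2}^n\mathbf E\psi_\lambda(\Xi_t,\Theta_t)+\frac\epsilon\lambda+o(\sqrt\epsilon).\tag{3.14}$$

*(e) Evaluation.* Fix $R>0$. Since $J(\xi,\alpha)\le H(\alpha)$,
$$\psi_\lambda\le\log\sum_ae^{-\Delta(\xi,\theta,a)/\lambda}\le me^{-G/\lambda}.$$
By Theorem 3.4(1), steps with $G>R\lambda$ contribute at most $K\lambda(R+1)e^{-R}$ to the average in (3.14). Steps at which three actions have regret at most $R\lambda$ contribute $o(\lambda)$.

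The remaining steps have probability at most $KR\lambda$. At such a step, let $a,b$ be the two best actions. Moving mass $v$ to other actions gains at most $h_2(v)+v(\log m-R)\le me^{-R}$. Hence
$$\psi_\lambda\le(j_{ab}-r_{ab})(\xi,D_{ab}/\lambda)+me^{-R}.$$
Apply (3.2) to $(j_{ab}-r_{ab})\mathbf 1\{|u|\le R\}$, use (3.9), and let $R\to\infty$. The average in (3.14) is at most $\lambda(\Lambda/2+o(1))$. Fano's inequality now gives
$$\limsup_{\epsilon\downarrow0}\epsilon^{-1/2}C_{FB}(\kappa_{\min}+\epsilon)\le\inf_{c>0}\Big(\frac{c\Lambda}2+\frac1c\Big)=\sqrt{2\Lambda}.$$

**Achievability.** We may assume $\Lambda>0$.

*(f) The strategy.* Fix $R$. If $G_t\le R\lambda$ and $E_{ab,t}$ holds, play $b$ with probability $p_{ab}(\Xi_t,D_{ab,t}/\lambda)$ and $a$ otherwise. At all other steps, play $a^*$.

Let $\lambda\to0$ with $n\ge\lambda^{-3}$. By (3.2) and (3.9), the average regret is at most $\lambda^2(\Lambda/2+o(1))$. The expected sum of $j_{ab}$ over the randomizing steps is $n\lambda(\Lambda_R+o(1))$, where $\Lambda_R\uparrow\Lambda$ as $R\to\infty$.

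In the last expression of (2.1), retain only $q$ observations in each term. After a randomizing step, another occurs within $q$ steps with probability at most $KqR\lambda$. By (2.2), each randomizing step $t\le n-q$ contributes at least
$$j_{ab}-\sup|J-J^q|-K\omega(KqR\lambda).$$
Such steps have probability at most $KR\lambda$. Let $\lambda\to0$ and then $q\to\infty$, using Theorem 3.5(1). This gives
$$\frac1nI(A^n\to O^n)\ge\lambda(\Lambda_R-o(1)).\tag{3.15}$$

*(g) The code.* Fix an action $a_0$, and let $\xi_0\in\mathbb B$ be the invariant law of $S_{a_0}$. Run the length-$n$ strategy from $\xi_0$, and represent it as a deterministic strategy with a random seed $U$. Then $I(U;O^n)=I(A^n\to O^n)$. Let $\imath$ be the corresponding information density. It satisfies $\mathbf E|\imath|\le n\log m+1$.

A random codeword is a sequence of independent seeds, one for each block. Before each block, play $a_0$ for $\lceil\sqrt n\rceil$ steps and discard the sensor readings. Given the codeword and all earlier retained observations, the next block's law is within a factor $e^{\pm K\rho^{\sqrt n}}$ of its law from $\xi_0$.

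Consider the values of $\imath$ for the transmitted codeword. Given the earlier seeds and retained observations, their means are at least $I(U;O^n)-Kn\rho^{\sqrt n}$. They are uniformly integrable, so the weak law for martingale differences applies as the number of blocks grows. For an independent codeword, $\exp\sum\imath$ has mean at most one. Threshold decoding therefore achieves every rate below
$$\frac{I(U;O^n)-Kn\rho^{\sqrt n}}{n+\lceil\sqrt n\rceil}.$$

By (3.1) and the law of large numbers for the seeds, with probability tending to one the codebook's excess cost is at most the strategy's average regret plus $O(n^{-1/2})$. Some deterministic codebook thus meets both requirements. Other code lengths are handled by padding with $a_0$.

Finally, fix $\zeta\in(0,1)$, put $\lambda=(1-\zeta)\sqrt{2\epsilon/\Lambda}$, and take $n$ large. For small $\epsilon$ the cost constraint holds, and (3.15) gives
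$$\liminf_{\epsilon\downarrow0}\epsilon^{-1/2}C_{FB}(\kappa_{\min}+\epsilon)\ge(1-\zeta)\Lambda_R\sqrt{2/\Lambda}.$$
Let $\zeta\downarrow0$ and $R\to\infty$. ∎

When $\Lambda>0$, the theorem says that a small rate $C$ costs $C^2/(2\Lambda)+o(C^2)$ above the optimum.

In case (P), $\tau_{ab}(d\xi)=w_{ab}(\xi,0)\mu(d\xi)$. So $\Lambda>0$ unless $V_{\xi,a}$ is independent of $a$ for $\mu$-almost every $\xi$. In case (G), the proof of Theorem 3.5(2) shows that $V_{\xi,a}\ne V_{\xi,b}$ for $a\ne b$. So $\Lambda>0$ exactly when some $\tau_{ab}$ is nonzero.

In the following class, the actions reach the observer only through the hidden state.

**Corollary 3.7** (Replacement problems). Suppose Assumptions 3.1 hold, with no prices and $\mathbb A=\{0,1\}$. Let every row of $S_1$ equal one fixed row $\xi_r$ of $S_0$. Let the sensor be Gaussian with identity covariance and affinely independent means $z(x)$. For every cost under which neither constant action is average-cost optimal, (3.11) holds with $\Lambda>0$.

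*Proof.* Since $L_1$ is affine, $\Phi(\eta)=(L_0-L_1)(\eta S_0)$ is concave. Always playing $0$ is suboptimal, so $\Phi$ is positive somewhere by (3.1). Always playing $1$ is suboptimal, so action $0$ is strictly best at $\xi_r$, and $\Phi$ is negative at a vertex.

In particular $S_0\ne S_1$, which gives (i). A concave function that is positive somewhere has nonzero gradient at each zero. There is no tie at $\xi_r$, so (ii) follows.

For fixed $c$, the laws $P(\cdot|\xi,c)$ are mutually equivalent. Distinct ergodic invariant laws are mutually singular, so they cannot use a common action. Every invariant law here uses action $0$, which gives (iii).

Finally, $\Phi$ has a zero in the open simplex, so (3.4) gives $\tau_{01}\ne0$. ∎

**Remark 3.8** (On the assumptions).

**Unique invariant law.** Under (G)(i), distinct ergodic invariant laws use disjoint sets of actions, as just shown. Their state-action frequencies are then distinct supergradients of the concave function $\gamma\mapsto\kappa_{\min}$. This function is differentiable almost everywhere, so (G)(iii) holds for almost every cost.

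**Full observation.** Suppose both parties see the current state, transitions are positive, there are no prices, and optimal actions are unique. The information per step is at most
$$\mathbf E\,D\big(S(\cdot|X_t,A_t)\,\big\|\,S(\cdot|X_t,a^*(X_t))\big)\le K\,\mathbf E\Delta_t.$$
The capacity is then $O(\epsilon)$. The square root in Corollary 3.7 is therefore an effect of partial observation.

**Finite sensors without prices.** Assumptions 3.1 alone allow every exponent in $(0,1)$. Let an uncontrolled binary state start uniformly and flip with probability $s\in(0,1/2)$. Let $Y_t$ consist of $A_t$ and a reading of $X_t$ with error probability $e\in(0,1/2)$. Let $w_1>w_2>0$ be the eigenvalues of $\operatorname{diag}(e,1-e)S$.

Identify a belief with the probability of state $1$. The filter map for the reading $1$ is an increasing Möbius map, with attracting fixed point $\xi^+$ and multiplier $w_2/w_1$. The map for the reading $0$ lies strictly below it. Put $\gamma(x,0)=0$ and $\gamma(x,1)=\xi^+-x$. Then $\kappa_{\min}=0$ and $G_t=\xi^+-\Xi_t>0$.

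A current run of exactly $k$ ones has probability of order $w_1^k$ and gives a margin of order $(w_2/w_1)^k$. Sending one bit after each run of at least $k$ ones gives rate of order $w_1^k$ at cost $O(w_2^k)$. Conversely, take $\lambda=(w_2/w_1)^k$. The rate is at most
$$\epsilon/\lambda+\sup_t\mathbf E\log(1+e^{-G_t/\lambda})\le\epsilon/\lambda+Kw_1^k.$$
Choosing $k$ with $w_2^k\asymp\epsilon$ yields
$$C_{FB}(\kappa_{\min}+\epsilon)\asymp\epsilon^{\log w_1/\log w_2}.$$
The exponent is continuous in $(s,e)$. It tends to $0$ as $s\to1/2$, and to $1$ as $(s,e)\to(0,1/2)$.

## IV. Conclusion

Under the random cost perturbations of Theorem 2.2, signalling through any finite-action POMDP has a cost at least quadratic in the rate. Under Assumptions 3.1 and 3.3, we found the exact coefficient. It depends on how often the classical controller is nearly indifferent, and on how much one such decision reveals. In that regime the leading term is obtained without solving the meta DP.

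Two questions remain open here. We have not shown that the general position condition (G)(ii) holds for almost every cost. Nor have we shown that a square-root upper bound holds for almost every *time-invariant* cost when the sensor is finite.

## References

[1] C. D. Charalambous, S. Louka, and P. A. Stavrou, "Information-theoretic meta dynamic programming for signalling and control of POMDPs," arXiv:2606.17743, 2026.

[2] C. D. Charalambous and S. Louka, "Signalling and control in nonlinear stochastic systems: An information state approach with applications," arXiv:2407.18588, 2024.

[3] S. Tatikonda and S. Mitter, "The capacity of channels with feedback," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[4] H. Wu, G. Chen, and D. Gündüz, "Actions speak louder than words: Rate-reward trade-off in Markov decision processes," arXiv:2502.03335, 2025.

[5] A. Rips and O. Sabag, "Communication over LQG control systems: A convex optimization approach to capacity," arXiv:2509.17002, 2025.

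[6] G. Chen and D. Gündüz, "Implicit communication in linear quadratic Gaussian control systems," arXiv:2509.16146, 2025.

[7] S. Verdú, "On channel capacity per unit cost," *IEEE Trans. Inf. Theory*, vol. 36, 1990.

[8] D. J. Aldous, C. Bordenave, and M. Lelarge, "Dynamic programming optimization over random data: The scaling exponent for near-optimal solutions," *SIAM J. Comput.*, vol. 38, 2009.

[9] J. Fridrich, M. Goljan, and D. Soukal, "Perturbed quantization steganography," *Multimedia Systems*, vol. 11, 2005.

[10] S. Sokota et al., "Communicating via Markov decision processes," in *Proc. ICML*, 2022.

[11] T. Hazan and T. Jaakkola, "On the partition function and random maximum a-posteriori perturbations," in *Proc. ICML*, 2012.

[12] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM J. Comput.*, vol. 35, 2006.

[13] J. B. Pendry, "Quantum limits to the flow of information and entropy," *J. Phys. A*, vol. 16, 1983.

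[14] J. Rust, "Optimal replacement of GMC bus engines: An empirical model of Harold Zurcher," *Econometrica*, vol. 55, 1987.

[15] A.-m. Farahmand, "Action-gap phenomenon in reinforcement learning," in *Proc. NIPS*, 2011.

[16] Y.-H. Kim, "A coding theorem for a class of stationary channels with feedback," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[17] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge Univ. Press, 1989.

[18] E. Seneta, *Non-negative Matrices and Markov Chains*, 2nd ed., Springer, 1981.

[19] L. K. Platzman, "Optimal infinite-horizon undiscounted control of finite probabilistic systems," *SIAM J. Control Optim.*, vol. 18, 1980.
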